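\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Or}{\mathsf{O}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Fnat}{\mathrm{F}_{\mathrm{nat}}}
\newcommand{\Fnor}{\mathrm{F}_{\mathrm{nor}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Regularizer Sets the Bandwidth:\\ Linear Speedup for Composite Federated Learning\\ with Entropy-Sized Messages}
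\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated methods that attain linear speedup on nonconvex composite problems exchange dense vectors, even when the model they compute is sparse or has low rank. This paper shows that the message length is governed by the regularizer alone. For every weakly convex regularizer, the proposed method, FedNCode, finds an $\eps$-stationary point with linear speedup after $\cO(\eps^{-2})$ exchanges. Each message, in either direction, has length proportional to the metric entropy of the set on which the regularizer has small value and small slope. The losses need only be smooth and bounded below, with no condition on heterogeneity. For an $\ell_1$ penalty, the total communication is logarithmic in the dimension. A converse holds for every convex regularizer, which characterizes those that admit dimension-free communication. For the $\ell_1$, group and nuclear norms, a lower bound against all randomized protocols shows that the number of rounds is optimal up to logarithms at every bandwidth, in the high-dimensional regime. The method combines a damped normal map step with the duality of metric entropy.
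\end{abstract}

\section{Introduction}

In composite federated learning (FL), a server and $n$ clients solve
\begin{equation}\label{eq:P}
\min_{x\in\R^p}\ \psi(x):=f(x)+\varphi(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The $L$-smooth loss $f_i$ is seen only by client $i$, through stochastic gradients of variance $\sigma^2$. The $\rho$-weakly convex regularizer $\varphi$ is known to everyone, and its usual purpose is to make the model small. Huang, Pu and Johansson~\cite{hpj} recently showed that $\varphi$ does not obstruct \emph{linear speedup}. With $Q$ gradients per client and round, their method FedNMap needs $\cO((L+\rho)\Delta\sigma^2/(nQ\eps^4))$ rounds to leading order, where $\Delta$ bounds the initial gap.

Each of those rounds moves $p$ real numbers over every link. The model $x_t$ may be sparse, but the normal map variable and the drift corrections are dense. The difficulty is not specific to FedNMap. Under heterogeneous data, the local gradients are neither small nor sparse, even at a solution. Under nonconvexity, the support of the model can keep changing throughout training. We therefore ask:
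\begin{center}
\emph{Can composite FL attain linear speedup with messages that are\\ no longer than a description of the model being trained?}
\end{center}

We show that it can, for every weakly convex regularizer. The clients do not approximate their gradients in the Euclidean norm, which would cost $\Omega(p)$ bits. They approximate them as linear functionals on a small Bregman ball, which is determined by the current normal map variable. This ball lies very close to the set of models that $\varphi$ can produce. By the duality of metric entropy~\cite{ams}, a functional on it can then be described with about as many bits as one such model. Outside the ball, the error grows at most in proportion to the Bregman distance, and a damped normal map step absorbs errors of exactly this form.

\subsection{Related Works}

Composite FL was formulated in \cite{yzr}, where it was observed that averaging local models destroys their sparsity. The normal map is due to Robinson~\cite{robinson}. It was developed for stochastic optimization in \cite{qjm} and brought to FL in \cite{hpj}, from which we take the update direction and the stationarity measure.

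Compressed methods for composite problems include EControlDA~\cite{gao} for convex losses and FedCEF~\cite{fedcef} for nonconvex ones. Their guarantees depend on the Euclidean contraction factor of the compressor, and hence on $p$ when messages are short. FedCEF also has a dense downlink. Sketched gradient methods~\cite{ivkin,fetch} either keep a polynomial dependence on $p$ or assume that gradients have heavy coordinates.

Closest in spirit is the work of Acharya et al.~\cite{acharya}, who learn $\ell_1$-bounded linear models with communication logarithmic in $p$, for convex losses and identically distributed data. Sparse communication has also been obtained for convex problems once the support is identified~\cite{grish}. We know of no earlier result of this kind for general regularizers and nonconvex losses. Table~\ref{tab:comp} compares message lengths.

Packing arguments for the bit complexity of optimization go back to \cite{tl}. Lower bounds for compressed nonconvex optimization \cite{hcyy,gtr,tyurin} take $\varphi=0$ and treat zero-respecting methods that use a prescribed sparsifier. Our lower bound borrows the division of a chain between two groups of clients \cite{as}, random hidden directions \cite{cdhs}, and Bernoulli masking \cite{acd}. It needs a new chain, both to accommodate $\varphi$ and to withstand arbitrary encodings.

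\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Method & Regularizer & Longest message\\
\midrule
FedNMap \cite{hpj} & weakly convex & $\Theta(p)$ reals\\
FedCEF \cite{fedcef} & convex, bounded subgradients & $p$ reals\\
\midrule
FedNCode (this work) & weakly convex & $\cO(\Ent+\log\log(6n))$ bits\\
 & $\ell_1$, elastic net, MCP, SCAD & $\tilde\cO((L+\rho)\Delta/\lambda^2)$ bits\\
 & group norm, groups of size $p_1$ & $\tilde\cO(p_1L\Delta/\lambda^2)$ bits\\
 & nuclear norm on $\R^{p_1\times p_2}$, $p_1\ge p_2$ & $\tilde\cO(p_1L\Delta/\lambda^2)$ bits\\
\bottomrule
\end{tabular}
\caption{Message lengths in nonconvex composite FL. Here $\lambda$ is the penalty weight, $\Ent$ is the entropy of Definition~\ref{def:H} evaluated as in Theorem~\ref{thm:ncvx}, and $\tilde\cO$ suppresses logarithms.}
\label{tab:comp}
\end{table}

\subsection{Main Contribution}

\begin{itemize}
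\item \emph{Entropy-sized messages for every regularizer.} FedNCode retains linear speedup with $\cO((L+\rho)\Delta/\eps^2)$ messages per client, whose length is set by the entropy of $\varphi$ (Theorem~\ref{thm:ncvx}). Under the Polyak--\L ojasiewicz (PL) condition, the number of messages is logarithmic in $1/\eps$ (Theorem~\ref{thm:PL}).
\item \emph{A characterization of dimension-free communication.} For every convex regularizer, the same entropy at a coarser scale is necessary (Theorem~\ref{thm:conv}). It therefore determines how communication grows with $p$ (Corollary~\ref{cor:char}).
\item \emph{The minimax law for sparse and low-rank FL.} For the $\ell_1$, group and nuclear norms with $B$ bits per link and round, the optimal number of rounds is
\begin{equation}\label{eq:law}
\tilde\Theta\left(\frac{L\Delta}{\eps^2}\Big(1+\frac kB+\frac{\sigma^2}{nQ\eps^2}\Big)\right),\qquad k:=\min\Big\{p,\ \frac{p_1L\Delta}{\lambda^2}\Big\},
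\end{equation}
where $p_1=1$ for the $\ell_1$ norm. This holds when $2\le n\le L\Delta/\eps^2\le k$, apart from the degenerate cases excluded in Theorem~\ref{thm:lower}.
\end{itemize}

\subsection{Notation and Assumptions}

We write $\|\cdot\|$ for the Euclidean norm and $\Ball$ for its closed unit ball. The least number of translates of $K'$ that cover $K$ is $\cN(K,K')$, taken to be $1$ if $K$ is empty. The polar of $K$ is $K^\circ$. The letters $C,c$, with or without subscripts, denote positive numerical constants.

\begin{assumption}\label{as:noise}
A query of client $i$ at $x$ returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$. Different queries use independent randomness.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $f_i$ is nonnegative and $L$-smooth on $\R^p$. A point $z_0$ with $\psi(z_0)\le\Delta$ is known to all parties.
\end{assumption}

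\begin{assumption}\label{as:phi}
The regularizer $\varphi:\R^p\to[0,\infty]$ is proper and lower semicontinuous, and $\varphi+\frac\rho2\|\cdot\|^2$ is convex.
\end{assumption}

Nonnegativity is a normalization for functions that are bounded below. These conditions are slightly stronger than those of \cite{hpj}, which ask for smoothness only on the domain of $\varphi$ and do not bound the individual losses from below. Our $\Delta$ is measured from the sum of these lower bounds rather than from $\psi^*:=\inf\psi$. The next condition is used only in Theorem~\ref{thm:PL}.

\begin{assumption}\label{as:PL}
For some $\mu>0$ and all $x$, we have $2\mu(\psi(x)-\psi^*)\le\dist(0,\partial\psi(x))^2$.
\end{assumption}

Throughout, $\gamma:=1/[5(L+\rho)]$ and $G:=\sqrt{\Delta/\gamma}$. A point $x$ is \emph{$\eps$-stationary} if $\|\Fnat(x)\|\le\eps$, where
\[
\Fnat(x):=\gamma^{-1}\big[x-\prox_{\gamma\varphi}(x-\gamma\nabla f(x))\big].
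\]

In one \emph{round} of a protocol, each client makes up to $Q$ adaptive queries, sends a message to the server, and then receives a message from it. Message lengths are fixed in advance and are at most $B\ge1$ bits. The server has no oracle and produces the output. Computation and shared randomness are free.

\begin{definition}\label{def:H}
The \emph{low-slope set} of $\varphi$ at level $R$, and its \emph{entropy} at resolution $\tau$, are
\begin{align*}
\cX(R)&:=\{x:\ \varphi(x)\le\gamma R^2,\ \dist(0,\partial\varphi(x))\le R\},\\
\Ent(R,\tau)&:=\max_{w\in\R^p}\ \log_2\cN\big(\cX(R)\cap(w+\gamma R\Ball),\ \gamma\tau\Ball\big).
\end{align*}
\end{definition}

Smoothness and nonnegativity give $\|\nabla f_i\|^2\le2Lf_i$, and likewise for $f$. Hence $\cX(G)$ contains every stationary point with $\psi\le\Delta$, whatever the data. Thus $\Ent$ counts the bits needed to write down an attainable model whose rough location is known.

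Multiplying $f_i$ and $\varphi$ by $\gamma$ multiplies $L,\rho,\mu,\Delta,G,\sigma,\eps$ and both arguments of $\Ent$ by $\gamma$. It reduces everything to the case
\begin{equation}\label{eq:norm}
\gamma=1,\qquad L+\rho=1/5,\qquad G^2=\Delta.
\end{equation}
We describe and analyze the algorithm under \eqref{eq:norm}, and state the theorems in the original units.

\section{FedNCode: Normal Map Updates with Local Codebooks}

All parties hold the same vector $z$. It determines the model $x=\prox_\varphi(z)$, the subgradient $v=z-x\in\partial\varphi(x)$, and the normal map $\Fnor(z)=\nabla f(x)+v$. It also determines the Bregman distance
\begin{equation}\label{eq:D}
D_z(y):=\varphi(y)-\varphi(x)-\ip{v,y-x}+\tfrac12\|y-x\|^2\ \ge\ 0.4\|y-x\|^2.
\end{equation}
This convex function equals $\varphi(y)+\frac12\|y-z\|^2$ minus its minimum value.

\emph{Codebook.} Let $\alpha\ge1$ be the numerical constant in \eqref{eq:ams} below. Given $R$ and $\eta$, a \emph{code at $z$} is a map $\q_z:\Ball\to\Ball$ with finitely many values such that
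\begin{equation}\label{eq:code}
|\ip{u-\q_z(u),y-x}|\le\frac{10\alpha}{R}\big(\eta+D_z(y)\big)\qquad\text{for all }u\in\Ball,\ y\in\R^p.
\end{equation}
Lemma~\ref{lem:code} provides a code with few values. It depends only on public information, so all parties can construct the same one.

\emph{Client update.} A client averages a batch of stochastic gradients at $x$. It transmits the norm, rounded up on a dyadic scale, and the codeword of the rescaled vector.

\emph{Server update.} The server averages the decoded vectors and encodes the result again. Everyone then takes a normal map step of length $1/2$. An exchange with unusually large reported norms is skipped.

\begin{algorithm}[t]
\caption{FedNCode, under the normalization \eqref{eq:norm}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z_0$, number of exchanges $M$, error budget $\Xi\in(0,\Delta]$.
\STATE Set $R=480\alpha G$, $\eta=\Xi/M$, and $b=1+\lceil100\sigma^2(M/(n\Xi)+1/\Delta)\rceil$.
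\FOR{$t=0,\dots,M-1$}
\STATE All parties compute $x_t=\prox_\varphi(z_t)$ and $v_t=z_t-x_t$.
\STATE If $\|v_t\|>R$ or $\varphi(x_t)>R^2$, abort. Otherwise let $\q$ be the code at $z_t$ from Lemma~\ref{lem:code}.
\STATE \textbf{Client $i$:} let $g_{i,t}$ be the mean of $b$ stochastic gradients at $x_t$. Let $s_i$ be the least number in $\{G,2G,4G,\dots\}$ with $s_i\ge\|g_{i,t}\|$.
\STATE \textbf{Client $i$:} send $s_i$ and $\q(g_{i,t}/s_i)$, or only an overflow flag if $s_i>6nG$.
\IF{$\frac1n\sum_is_i>6G$}
\STATE \textbf{Server:} broadcast ``skip''. All parties set $z_{t+1}=z_t$.
\ELSE
\STATE \textbf{Server:} form $u=\frac1{6nG}\sum_is_i\,\q(g_{i,t}/s_i)$ and broadcast $\q(u)$.
\STATE All parties set $\hat g_t=6G\,\q(u)$ and $z_{t+1}=z_t-\frac12(\hat g_t+v_t)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the details. An exchange with messages of $h$ bits occupies at most $\lceil b/Q\rceil+2\lceil h/B\rceil$ rounds.

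\subsection{Comparison with Existing Algorithms}

\emph{Comparison with FedNMap.} The server step has the same form as in \cite{hpj}. Our clients spend their queries at a common point, so no dense drift correction is needed. Theorem~\ref{thm:lower} shows that, in its setting, adaptive local steps gain at most a logarithmic factor.

\emph{Comparison with compressed proximal gradient methods.} The vector $\hat g_t$ may stay at distance of order $G$ from $\nabla f(x_t)$ for the whole run, and there is no error feedback. The damping is what makes this harmless. The new model minimizes the usual proximal gradient model \emph{plus} $D_{z_t}$, and the added term dominates the error in \eqref{eq:code}. This resembles the relative error criteria for Bregman proximal point methods~\cite{ss}.

\section{Convergence Results}

We begin with general nonconvex losses.

\begin{theorem}\label{thm:ncvx}
Let Assumptions~\ref{as:noise}--\ref{as:phi} hold and $0<\eps\le G$. Run FedNCode with $\Xi=\Delta$ and $M=\lceil6000G^2/\eps^2\rceil$. Return $x_t$ for a uniformly random exchange $t$ that was not skipped. The output is $\eps$-stationary with probability at least $2/3$. Each client sends and receives at most $M$ messages of $\cO(h)$ bits, where
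\[
h:=\Ent\Big(CG,\frac{\eps^2}{CG}\Big)+\log\log(6n).
\]
The number of rounds is
\begin{equation}\label{eq:upper}
\cO\left(\frac{(L+\rho)\Delta}{\eps^2}\Big(1+\frac hB\Big)+\frac{(L+\rho)\Delta\sigma^2}{nQ\eps^4}+\frac{\sigma^2}{Q\eps^2}\right).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}
Once $\eps^2\le(L+\rho)\Delta/n$, the last term of \eqref{eq:upper} is dominated by the one before it, which is the linear speedup term of FedNMap. The total number of bits does not depend on $\sigma$.
\end{remark}

Under the PL condition, far fewer exchanges suffice.

\begin{theorem}\label{thm:PL}
Let Assumptions~\ref{as:noise}--\ref{as:PL} hold, $0<\eps\le\Delta$, and $\kappa:=\max\{1,1/(\gamma\mu)\}$. Run FedNCode with $\Xi=\eps/2$ and $M=\lceil312\kappa\log(6\Delta/\eps)\rceil$. Then the final model satisfies $\psi(x_M)-\psi^*\le\eps$ with probability at least $0.9$. Messages have $\cO(h)$ bits, where $h:=\Ent(CG,G\eps/(CM\Delta))+\log\log(6n)$. The number of rounds is
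\[
\cO\left(M\Big(1+\frac hB+\frac{\sigma^2}{QG^2}\Big)+\frac{\gamma M^2\sigma^2}{nQ\eps}\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For $\gamma\mu\le1$, the last term is $\tilde\cO((L+\rho)\sigma^2/(nQ\mu^2\eps))$, as in \cite{hpj}. We next show that the entropy cannot be avoided.

\begin{theorem}\label{thm:conv}
Let $\varphi$ satisfy Assumption~\ref{as:phi} with $\rho=0$, and let $L,\Delta,\eps>0$. There is a starting point $z_0$ with the following property. If a protocol returns an $\eps$-stationary point with probability at least $2/3$ whenever Assumption~\ref{as:smooth} holds and $\sigma=0$, then its server receives at least $\Ent(G/3,10\eps)-1$ bits.
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

Theorems~\ref{thm:ncvx} and~\ref{thm:conv} give the two directions of the following characterization.

\begin{corollary}\label{cor:char}
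Fix $n$ and $L$. Let $\varphi_p$ be convex regularizers on $\R^p$ satisfying Assumption~\ref{as:phi}, and let $a_p\ge1$ be any sequence. The following are equivalent.
\begin{enumerate}
\item For all fixed $\Delta,\eps>0$, an $\eps$-stationary point can be found with probability $2/3$ using $\cO(a_p)$ bits in total, uniformly in $z_0$, $\sigma$ and the losses.
\item For all fixed $R,\tau>0$, the entropy of $\varphi_p$ satisfies $\Ent(R,\tau)=\cO(a_p)$.
\end{enumerate}
\end{corollary}

For the standard penalties, a message of entropy size is needed at \emph{every} step. Write $x=(X_1,\dots,X_{p_0})$ with $X_l\in\R^{p_1\times p_2}$, where $p_1\ge p_2$ and $p=p_0p_1p_2$, and consider
\begin{equation}\label{eq:block}
\varphi(x)=\lambda\sum_{l=1}^{p_0}\|X_l\|_*,\qquad\lambda>0.
\end{equation}
This is the $\ell_1$ norm if $p_1=p_2=1$, the group norm if $p_2=1$, and the nuclear norm if $p_0=1$.

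\begin{theorem}\label{thm:lower}
Let $\varphi$ be given by \eqref{eq:block}, let $k$ be as in \eqref{eq:law}, and put $\iota:=\log(2nQk(1+\sigma^2/\eps^2))$. Suppose that $n\ge2$, $C\lambda^2\le L\Delta$, and $C\iota\le L\Delta/\eps^2\le k$. Consider a randomized protocol that returns an $\eps$-stationary point with probability at least $2/3$ whenever Assumptions~\ref{as:noise} and~\ref{as:smooth} hold with $z_0=0$. Its number of rounds satisfies
\[
T\ \ge\ \frac c\iota\cdot\frac{L\Delta}{\eps^2}\Big(1+\frac kB+\frac{\sigma^2}{nQ\eps^2}\Big).
\]
This remains true if the uplink is unlimited.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
By Lemma~\ref{lem:examples}, Theorem~\ref{thm:ncvx} applies to \eqref{eq:block} with $h=\tilde\cO(k)$. For $n\le L\Delta/\eps^2$, the two bounds therefore match and give \eqref{eq:law}. In particular, up to logarithms, linear speedup holds exactly when $nQ\lesssim(\sigma^2/\eps^2)\min\{1,B/k\}$.
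\end{remark}

\section{Convergence Analysis}

This section states the lemmas behind the theorems. Their proofs are in Appendix~\ref{app:prelim}.

\subsection{The Upper Bounds}

We use one deep result, due to Artstein, Milman and Szarek~\cite[Theorem~1]{ams}. There are numerical constants $\alpha,\beta\ge1$ such that every origin-symmetric convex body $K$, in every dimension, satisfies
\begin{equation}\label{eq:ams}
\cN(\Ball,\alpha K^\circ)\le\cN(K,\Ball)^\beta.
\end{equation}
The set $\cX(R)$ is generally not convex, so \eqref{eq:ams} does not apply to it. We apply \eqref{eq:ams} to a Bregman ball instead. The variational argument of Br\o ndsted and Rockafellar~\cite{br} shows that this ball lies near the low-slope set, at just the resolution that duality requires.

\begin{lemma}\label{lem:code}
Assume \eqref{eq:norm}. If $0<\eta\le R^2$, $\|v\|\le R$ and $\varphi(x)\le R^2$, then there is a code at $z$ with at most $2^{2\beta\Ent(4R,\eta/R)}$ values.
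\end{lemma}

\begin{remark}\label{rem:explicit}
The general code need not be efficiently computable, but for $\varphi=\lambda\|\cdot\|_1$ rounding suffices. Let $S=\{j:|v_j|\ge\lambda/2\}$. Then $|S|\le4R^2/\lambda^2$, $x$ vanishes off $S$, and $D_z(y)\ge\frac12\|y-x\|^2+\frac\lambda2\|y_{S^c}\|_1$. Round $u_j$ toward zero, to a multiple of $\sqrt{\eta/p}/R$ on $S$ and of $\lambda/R$ off $S$. At most $5R^2/\lambda^2$ entries survive. The left side of \eqref{eq:code} is at most $(\sqrt\eta\|y-x\|+\lambda\|y_{S^c}\|_1)/R\le2(\eta+D_z(y))/R$.
\end{remark}

The next lemma gives the entries of Table~\ref{tab:comp}.

\begin{lemma}\label{lem:examples}
Let $0<\tau\le R$. For \eqref{eq:block}, we have $\Ent(R,\tau)\le C\min\{p,p_1R^2/\lambda^2\}\log(2pR/\tau)$. The same bound holds with $p_1=1$ for $\varphi(x)=\sum_j\phi(|x_j|)$, whenever $\phi$ is nondecreasing and $\rho$-weakly convex with $\phi(0)=0$ and $\phi'(0+)=\lambda$.
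\end{lemma}

The Lyapunov function of \cite{hpj} contains $\|\Fnor(z)\|^2$, which need not become small along our iterates. We replace it by the smaller residual
\begin{equation}\label{eq:W}
W(z):=\sup_{y:\,\varphi(y)<\infty}\Big\{D_z(y)-2\big(\psi(y)-\psi(x)\big)-\tfrac32\|y-x\|^2\Big\},
\end{equation}
and set $\cL(z):=19(\psi(x)-\psi^*)+W(z)$.

\begin{lemma}\label{lem:W}
Assume \eqref{eq:norm}. Then $\frac12\|\Fnat(x)\|^2\le W(z)\le\frac32\|\Fnor(z)\|^2$. Under Assumption~\ref{as:PL}, we also have $\psi(x)-\psi^*\le2\kappa W(z)$.
\end{lemma}

\begin{lemma}\label{lem:descent}
Assume \eqref{eq:norm}. Suppose that $\hat g\in\R^p$ and $\theta\ge0$ satisfy
\begin{equation}\label{eq:rel}
|\ip{\hat g-\nabla f(x),y-x}|\le\tfrac12D_z(y)+\theta\qquad\text{for all }y.
\end{equation}
Let $z_+=z-\frac12(\hat g+v)$ and $x_+=\prox_\varphi(z_+)$. Then
\begin{align}
\psi(x_+)+1.4\|x_+-x\|^2&\le\psi(x)+\theta,\label{eq:desc1}\\
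\cL(z_+)&\le\cL(z)-\tfrac14W(z)+22\theta.\label{eq:desc2}
\end{align}
\end{lemma}

\subsection{The Lower Bound}\label{sec:hard}

The hard instance hides $N$ directions, held alternately by two classes of clients. To find the next direction, a client must issue a query that has \emph{constant} correlation with the previous one, and this costs $\Omega(k)$ bits. We build the instance with numerical smoothness and accuracy $\eps_0:=10^{-3}$, and rescale it later.

Choose $r$ of the $p_0p_2$ columns in \eqref{eq:block}. Let $E$ be the subspace of points supported on them, with dimension $k_0=rp_1\ge2N$. Draw a uniformly random orthonormal family $u_1,\dots,u_N$ in $E$. For $y\in\R^p$, write $y_j=\ip{u_j,y}$ and $y_\perp=y-\sum_jy_ju_j$.

Fix three smooth functions on $\R$.
\begin{itemize}
\item $\Gamma$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$, and vanishes on $[4,\infty)$.
\item $\chi$ vanishes on $[3,\infty)$ and is constant on $(-\infty,-2]$. It has $-2\le\chi'\le0$, with $\chi'=-2$ on $[-1,2]$. Thus $0\le\chi\le10$.
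\item $\omega$ satisfies $0\le\omega(s)\le s^2$. It equals $s^2$ for $s\le1/4$ and vanishes for $s\ge1/2$.
\end{itemize}
For a numerical constant $\Lambda\ge8$ and $A=2\Lambda+3$, define
\[
U_j(y)=\|y_\perp\|^2+\sum_{l<j}(y_l-A)^2+\sum_{l>j}\omega(y_l),\qquad
V_j(y)=\Gamma\big(U_j(y)/\Lambda^2\big)\,\chi(y_j).
\]
If $U_j(y)<4\Lambda^2$, then $y_l>3$ for all $l<j$. Consequently,
\begin{equation}\label{eq:one}
\text{$V_j$ and its derivatives vanish at $y$ unless $j$ is the first index with $y_j<3$.}
\end{equation}
For $\nu\in\{0,1\}$, let $\mathcal T_\nu$ consist of the vectors $t\in[0,1]^N$ that are supported on the indices of parity $\nu$ and are nonincreasing along them. With $\bar R=C_2\sqrt N$, put
\begin{align*}
S_\nu(y)&=A\max_{t\in\mathcal T_\nu}\sum_j\big[t_j(y_j-1)-\tfrac12t_j^2\big],\\
P_\nu(y)&=\Gamma\big(\|y\|^2/\bar R^2\big)\Big[\sum_{j\equiv\nu\ (\mathrm{mod}\ 2)}V_j(y)-S_\nu(y)\Big].
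\end{align*}

We cancel the regularizer by its Moreau envelope $\ell(x)=\min_w\{\varphi(w)+\frac14\|w-x\|^2\}$, which is $\frac12$-smooth. Let $\zeta=C_3\sqrt{N\log(2k_0)/r}$. Let $a\in E$ be a fixed point whose $r$ chosen columns are orthogonal within each block and have length $2\lambda+(2A+4)\zeta$. Divide the clients into classes $0$ and $1$, of sizes $n_0=\lfloor n/2\rfloor$ and $n_1=\lceil n/2\rceil$. A client of class $\nu$ has the loss
\begin{equation}\label{eq:hard}
f_i(x)=\tfrac12\|y\|^2+\frac n{n_\nu}P_\nu(y)-\ell(x)+18A^2N+\|a\|^2,\qquad y:=x-a.
\end{equation}
Its oracle draws $\xi\sim\mathrm{Bernoulli}(\vartheta)$, where $\vartheta=C_4/(C_4+\sigma^2)$. Let $J(y)=\max\{j:y_j>1/4\}$, with $\max\emptyset=0$. The oracle multiplies the term $V_{J(y)+1}$, if it occurs in $f_i$, by $\xi/\vartheta$, and returns the gradient of the resulting function.

\begin{lemma}\label{lem:hard}
The numerical constants can be chosen so that the following hold.
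\begin{enumerate}
\item Each $f_i$ is nonnegative and $L_0$-smooth for a numerical $L_0\ge1$. The oracle satisfies Assumption~\ref{as:noise}, and $\psi(0)\le C(r\lambda^2+N\log(2k_0))$.
\item With probability at least $0.99$ over $u_1,\dots,u_N$, every $\eps_0$-stationary point satisfies $\|y\|\le2\bar R$ and $y_N\ge2$.
\end{enumerate}
\end{lemma}

Let $\Or_J$ be the oracle built from $u_1,\dots,u_J$ only, with the same $a$, $\bar R$, $\vartheta$ and coins $\xi$. Let $\Pi_J$ project onto the orthogonal complement of $u_1,\dots,u_{J-1}$. Call a query \emph{$J$-aligned} if $y_J>\|\Pi_Jy\|/(10\Lambda)$. Classes are read modulo $2$.

\begin{lemma}\label{lem:local}
Let $J<N$. Suppose that $\|y\|\ge2\bar R$, or that $|y_l|\le1/4$ for all $l>J$. Then the true answer to the query equals the answer of
\begin{enumerate}
\item[(a)] $\Or_{J+1}$, in all cases;
\item[(b)] $\Or_J$, if $\xi=0$ or the client has class $J$;
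\item[(c)] $\Or_{J-1}$, if $J\ge1$, the client has class $J+1$, and the query is not $J$-aligned.
\end{enumerate}
\end{lemma}

\section{Conclusion}

A regularizer that makes models short to describe also makes them cheap to train over a network, without convexity or similarity of the losses and without giving up linear speedup. The relevant quantity is the entropy of its low-slope set. For sparse and low-rank penalties, it yields the minimax number of rounds up to logarithms.

Three points remain open. For a general regularizer, our upper and lower bounds evaluate the entropy at different scales and differ by the factor $M$. Theorem~\ref{thm:lower} does not cover accuracies with $L\Delta/\eps^2>k$. Finally, we do not know whether an efficient proximal operator always yields an efficient code.

\appendix

\section{Proofs of Preliminary Results}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:code}}

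Put $\delta=\eta/R$ and $\Ent=\Ent(4R,\delta)$. The set $K=\{y:D_z(y)\le\eta\}$ is compact and convex, and contains $x$. By \eqref{eq:D}, it lies in $x+2R\Ball$.

\emph{Step I: $K$ is close to the low-slope set.} Given $y\in K$, let $y'$ minimize $D_z(\cdot)+R\|\cdot-y\|$. Comparison with $y$ gives $D_z(y')+R\|y'-y\|\le\eta$. Hence $y'\in K$ and $\|y'-y\|\le\delta$. By optimality, some $w\in\partial\varphi(y')$ satisfies $\|w+y'-z\|\le R$. Therefore
\begin{align*}
\|w\|&\le R+\|y'-x\|+\|v\|\le4R,\\
\varphi(y')&=D_z(y')+\varphi(x)+\ip{v,y'-x}-\tfrac12\|y'-x\|^2\le\tfrac52R^2.
\end{align*}
So $y'\in\cX(4R)\cap(x+4R\Ball)$, and it follows that $\cN(K,2\delta\Ball)\le2^{\Ent}$.

\emph{Step II: duality.} The symmetric convex body $K'=K-K+\delta\Ball$ satisfies $\cN(K',5\delta\Ball)\le2^{2\Ent}$. Apply \eqref{eq:ams} to $K'/(5\delta)$. It shows that $\Ball$ is covered by at most $2^{2\beta\Ent}$ translates of $5\alpha\delta(K')^\circ$. Choose a point of $\Ball$ in each translate that meets $\Ball$, and let $\q_z(u)$ be the chosen point of the first translate containing $u$. Then $u-\q_z(u)\in10\alpha\delta(K')^\circ$, so
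\[
|\ip{u-\q_z(u),y-x}|\le10\alpha\eta/R\qquad\text{for all }y\in K.
\]

\emph{Step III: points outside $K$.} If $\eta<D_z(y)<\infty$, convexity gives $x+\frac{\eta}{D_z(y)}(y-x)\in K$. Applying the last display to this point bounds the left side of \eqref{eq:code} by $10\alpha D_z(y)/R$. \qed

\subsection{Proof of Lemma~\ref{lem:examples}}

The volumetric bound $\Ent(R,\tau)\le p\log_2(3R/\tau)$ always holds, so assume $p_1R^2/\lambda^2\le p$.

For \eqref{eq:block}, every subgradient at a point of total rank $r$ has norm at least $\lambda\sqrt r$. A point of $\cX(R)$ is thus a sum of at most $R^2/\lambda^2\le p$ rank-one terms. Each lies in one block and has singular value at most $\gamma R^2/\lambda\le\gamma R\sqrt p$. Describing one term to accuracy $\gamma\tau/p$ by its block, singular value and singular vectors takes $\cO(p_1\log(2pR/\tau))$ bits.

In the separable case, subgradients of $\phi$ at $s>0$ are at least $\lambda-\rho s$. A coordinate with $0<|x_j|\le\lambda/(2\rho)$ adds at least $\lambda^2/4$ to the squared norm of every subgradient. A larger coordinate adds at least $\lambda^2/(4\rho)$ to $\varphi(x)$. Points of $\cX(R)$ therefore have at most $4(1+\gamma\rho)R^2/\lambda^2\le5R^2/\lambda^2$ nonzero coordinates. Count the supports and use the volumetric bound on each. \qed

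\subsection{Proof of Lemma~\ref{lem:W}}

Define the proximal gradient model
\[
m(y):=\varphi(y)-\varphi(x)+\ip{\nabla f(x),y-x}+\tfrac12\|y-x\|^2=D_z(y)+\ip{\Fnor(z),y-x}.
\]
Write $s=\|y-x\|$. Since $L\le1/5$,
\begin{equation}\label{eq:model}
\psi(y)-\psi(x)+0.4s^2\le m(y)\le\psi(y)-\psi(x)+0.6s^2.
\end{equation}
By \eqref{eq:D} and \eqref{eq:model}, the expression in \eqref{eq:W} is at most $2\|\Fnor(z)\|s-0.7s^2$. Maximizing over $s$ gives the upper bound.

The function $m$ is $0.8$-strongly convex and $m(x)=0$. Its minimizer $y$ has $s=\|\Fnat(x)\|$ and $m(y)\le-0.4s^2$. Then $\psi(y)-\psi(x)\le-0.8s^2$, and so $W(z)\ge(0.4+1.6-1.5)s^2$.

For the last claim, let $y$ minimize the $1.3$-strongly convex function $\psi+\frac34\|\cdot-x\|^2$. Since $D_z\ge0$,
\[
0.65s^2\le\psi(x)-\psi(y)-\tfrac34s^2\le\tfrac12W(z).
\]
Moreover $\dist(0,\partial\psi(y))\le\frac32s$, so $\psi(y)-\psi^*\le9s^2/(8\mu)$. Adding these bounds gives
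\[
\psi(x)-\psi^*\le\Big(\frac12+\frac{0.75+1.125/\mu}{1.3}\Big)W(z)\le2\kappa W(z).\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:descent}}

Let $d=\|x_+-x\|$ and $e=D_{z_+}(x)\ge0.4d^2$. Since $2z_+=z+x-\hat g$, we have the identity
\begin{equation}\label{eq:id}
2D_{z_+}(y)=D_z(y)+m(y)+\ip{\hat g-\nabla f(x),y-x}+2e.
\end{equation}
Indeed, both sides equal $2\varphi(y)+\|y\|^2-2\ip{z_+,y}$ up to a constant, and they agree at $y=x$.

\emph{Step I: descent of $\psi$.} Take $y=x_+$ in \eqref{eq:id}. By \eqref{eq:rel}, \eqref{eq:D} and \eqref{eq:model},
\[
0\ge0.2d^2+\psi(x_+)-\psi(x)+0.4d^2-\theta+2e.
\]
Thus $\delta:=\psi(x)-\psi(x_+)+\theta$ satisfies $\delta\ge2e$ and $\delta\ge1.4d^2$. This proves \eqref{eq:desc1}.

\emph{Step II: contraction of $W$.} For any $y$ with $\varphi(y)<\infty$, the relations \eqref{eq:id}, \eqref{eq:rel} and \eqref{eq:model}, followed by \eqref{eq:W}, give
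\begin{align*}
D_{z_+}(y)&\le\tfrac34D_z(y)+\tfrac12\big(\psi(y)-\psi(x)\big)+0.3\|y-x\|^2+\tfrac12\theta+e\\
&\le\tfrac34W(z)+2\big(\psi(y)-\psi(x)\big)+1.425\|y-x\|^2+\tfrac12\theta+e.
\end{align*}
Young's inequality yields $1.425\|y-x\|^2\le1.5\|y-x_+\|^2+28.5d^2$. Taking the supremum over $y$, we obtain
\[
W(z_+)\le\tfrac34W(z)+2(\theta-\delta)+28.5d^2+\tfrac12\theta+e\le\tfrac34W(z)+19\delta+2.5\theta.
\]
Substituting the definition of $\delta$ proves \eqref{eq:desc2}. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}

\emph{Step I: regularity.} The function $U_j$ is nonnegative and its Hessian is bounded independently of $\Lambda$. Hence $\|\nabla U_j\|\le C\sqrt{U_j}$, and
\begin{equation}\label{eq:gradV}
\|\nabla V_j(y)+\pi_ju_j\|\le C_1/\Lambda,\qquad\pi_j:=-\Gamma\big(U_j(y)/\Lambda^2\big)\chi'(y_j)\in[0,2],
\end{equation}
with $C_1$ independent of $\Lambda$. Fix $\Lambda=\max\{8,10^3C_1\}$. By \eqref{eq:one}, any sum of the $V_j$ has value, gradient and Hessian bounded by numerical constants.

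The maximizer in $S_\nu$ is the projection of $(y_j-1)_j$ onto $\mathcal T_\nu$. Let $t=t(y)$ be the sum of the two maximizers. Then $\nabla S_\nu=A\sum_{j\equiv\nu}t_ju_j$ is $A$-Lipschitz and has norm at most $A\sqrt N$. Also $0\le S_\nu(y)\le A\sqrt N\|y\|$.

The cutoff in $P_\nu$ is supported in $2\bar R\Ball$, with gradient $\cO(1/\bar R)$ and Hessian $\cO(1/\bar R^2)$. By the product rule, $\nabla P_\nu$ is $\cO(1)$-Lipschitz and $\|\nabla(P_0+P_1)\|\le C'\sqrt N$, where $C'$ does not depend on $C_2\ge1$. Fix $C_2=2C'+1$. Since $n/n_\nu\le3$, each $f_i$ is $L_0$-smooth.

The oracle is unbiased, and the masked term has bounded gradient. Its variance is therefore at most $C_4(1-\vartheta)/\vartheta=\sigma^2$ for a suitable $C_4$. Next, $\ell(x)\le\frac14\|x\|^2\le\frac38\|y\|^2+\frac34\|a\|^2$, which gives
\[
f_i(x)\ge\tfrac18\|y\|^2-3A\sqrt N\|y\|+18A^2N\ge0.
\]
Finally, $\psi(0)\le\frac32\|a\|^2+10+18A^2N$ and $\|a\|^2=r(2\lambda+(2A+4)\zeta)^2$. This proves the first claim.

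\emph{Step II: a region where $\ell$ cancels $\varphi$.} We use the standard cap bound~\cite[Lemma~2.2]{ball}. If $u$ is uniform on the unit sphere of a $d$-dimensional subspace and $w$ is fixed, then
\begin{equation}\label{eq:cap}
\Pr(\ip{u,w}>s\|w\|)\le e^{-ds^2/2}\qquad(s\ge0).
\end{equation}
Let $\|\cdot\|_{\rm op}$ denote the largest singular value over all blocks. At most $r$ blocks meet $E$. Using $\frac14$-nets of the two unit spheres in each block, a uniform unit vector $u\in E$ satisfies
\[
\Pr(\|u\|_{\rm op}>s)\le r\,81^{p_1}e^{-rp_1s^2/8}.
\]
Each of the $N$ sums $u_j+u_{j-2}+\cdots$ is such a vector multiplied by at most $\sqrt N$. For large $C_3$, all of them have $\|\cdot\|_{\rm op}\le\zeta$ with probability at least $0.99$. Assume this event from now on.

For any $y$, let $\bar y=\sum_j(At_j+\pi_j)u_j$. Within each parity, $\sum_jt_ju_j$ is a convex combination of those sums and $0$. At most one $\pi_j$ is nonzero, and $\|u_j\|_{\rm op}\le2\zeta$. Hence $\|\bar y\|_{\rm op}\le(2A+4)\zeta$.

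For $y'\in\{0,\bar y\}$, all nonzero singular values of $a+y'$ are therefore at least $2\lambda$. The map $\nabla\ell$ replaces each singular value $s$ by $\min\{s/2,\lambda\}$, so $\nabla\ell(a+y')\in\partial\varphi(a+y')$.

\emph{Step III: locating nearly critical points.} Suppose that $w\in\partial\varphi(x)$ and $\|\nabla f(x)+w\|\le2\eps_0$. For $y'\in\{0,\bar y\}$, monotonicity of $\partial\varphi$ and smoothness of $\ell$ give
\[
\ip{w-\nabla\ell(x),y-y'}\ge\ip{\nabla\ell(a+y')-\nabla\ell(x),y-y'}\ge-\tfrac12\|y-y'\|^2.
\]
Now $\nabla f(x)=y+\nabla(P_0+P_1)(y)-\nabla\ell(x)$. Pairing $\nabla f(x)+w$ with $y-y'$ therefore yields
\[
\|y-y'\|\le4\eps_0+2\|y'+\nabla(P_0+P_1)(y)\|.
\]
With $y'=0$ this gives $\|y\|<\bar R$, so the cutoff equals $1$ near $y$. With $y'=\bar y$ and \eqref{eq:gradV}, it then gives $\|y-\bar y\|\le0.01$. In coordinates,
\begin{equation}\label{eq:fixed}
y_l=At_l+\pi_l+e_l,\qquad\|y_\perp\|^2+\sum_le_l^2\le10^{-4}.
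\end{equation}

\emph{Step IV: all $y_l$ are at least $3$.} Suppose not, and let $j$ be the first index with $y_j<3$. Then $\pi_l=0$ for $l\ne j$. Raising every $t_l$ with $l<j$ to $1$ preserves feasibility, and so does raising $t_j$ afterwards. Optimality of $t$ thus gives
\begin{equation}\label{eq:tj}
t_l=1\quad(l<j),\qquad t_j\ge\min\{1,y_j-1\}.
\end{equation}
Let $I=\{l:0<At_l<3/4\}$ and $s=(At_l)_{l\in I}$. Shrinking all $t_l$ with $l\in I$ by a common factor also preserves feasibility, so $\sum_{l\in I}t_l(y_l-1-t_l)\ge0$. On $I$ we have $y_l-1\le-\frac14+\pi_l+e_l$, and hence $\frac14\|s\|_1\le2.01\|s\|$. Since $\|s\|^2\le\frac34\|s\|_1$, we get $\|s\|\le6.03$.

If $l>j$ and $\omega(y_l)\ne0$, then $At_l<0.51$, so $l\in I$ or $t_l=0$. Together with \eqref{eq:fixed} and \eqref{eq:tj}, this gives $U_j(y)\le(\|s\|+0.01)^2\le\Lambda^2$. Therefore $\pi_j=-\chi'(y_j)$.

By \eqref{eq:fixed}, $y_j\ge\pi_j-0.01\ge-0.01$. If $y_j\le2$, then $\pi_j=2$, so in every case $y_j\ge1.99$. Then \eqref{eq:tj} gives $t_j\ge0.99$, and $y_j\ge0.99A-0.01>3$. This is a contradiction.

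\emph{Step V: stationary points.} Let $x$ be $\eps_0$-stationary, and put $x'=x-\gamma\Fnat(x)$ with $\gamma=1/(5L_0)$. Then $\Fnat(x)-\nabla f(x)\in\partial\varphi(x')$, so $\dist(0,\partial\psi(x'))\le2\eps_0$. Steps III and IV apply to $x'$. Since $\|x-x'\|\le1$, the second claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

If $\|y\|\ge2\bar R$, all the oracles agree. Otherwise, write
\[
U_j(y)=\Big\|y-A\sum_{l<j}u_l\Big\|^2-y_j^2-\sum_{l>j}\big(y_l^2-\omega(y_l)\big).
\]
A term of the last sum vanishes with its gradient when $y_l\le1/4$. Also $t_l(y)=0$ for $l>J$, because setting these entries to zero is feasible and can only increase the objective. By \eqref{eq:one}, $V_j$ vanishes for $j\ge J+2$. This proves (a).

The only remaining dependence on $u_{J+1}$ is through $V_{J+1}$. That term is absent for class $J$. If $\xi=0$, it is masked when $J(y)=J$, and it vanishes by \eqref{eq:one} when $J(y)<J$. This proves (b). So far we have used only the one-sided bounds $y_l\le1/4$.

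For (c), if $y_J\le1/4$, apply (b) with $J-1$. If $y_J>1/4$, the lack of alignment gives
\[
\|\Pi_Jy\|^2-y_J^2-y_{J+1}^2\ge(100\Lambda^2-2)/16>4\Lambda^2.
\]
The left side is a lower bound on $U_j(y)$ for all $j\le J+1$, and on every $U_j$ in the construction of $\Or_{J-1}$. So all terms $V_j$ vanish in both oracles. The function $S_\nu$ of this client does not involve $u_J$, and (c) follows. \qed

\section{Proof of Main Results}

\subsection{Proofs of Theorems~\ref{thm:ncvx} and~\ref{thm:PL}}\label{app:upper}

We work under \eqref{eq:norm}.

\emph{Step I: initialization.} The definition of $x_0$ gives $\varphi(x_0)+\frac12\|v_0\|^2\le\varphi(z_0)$. Smoothness and $\|\nabla f\|^2\le2Lf$ give $f(x_0)\le2f(z_0)+L\|v_0\|^2$. Hence $\psi(x_0)\le2\Delta$ and $\|v_0\|^2\le2\Delta$. It follows that $\|\Fnor(z_0)\|^2\le5.6\Delta$, and Lemma~\ref{lem:W} yields $\cL(z_0)\le47\Delta$.

\emph{Step II: the error of one exchange.} Let $g_t=\frac1n\sum_ig_{i,t}$ and $\epsilon_t=g_t-\nabla f(x_t)$. In an exchange that is not skipped, $g_t-\hat g_t$ is a nonnegative combination of coding errors $u-\q(u)$ with total weight at most $12G$. By \eqref{eq:code} and the choice of $R$,
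\[
|\ip{g_t-\hat g_t,y-x_t}|\le\tfrac14\big(\eta+D_{z_t}(y)\big).
\]
Young's inequality and \eqref{eq:D} give $|\ip{\epsilon_t,y-x_t}|\le\frac14D_{z_t}(y)+\frac52\|\epsilon_t\|^2$. So \eqref{eq:rel} holds with $\theta_t:=\frac14\eta+\frac52\|\epsilon_t\|^2$.

\emph{Step III: a good event.} Call exchange $t$ \emph{noisy} if $\frac1n\sum_i\|g_{i,t}-\nabla f_i(x_t)\|^2>G^2$. After an abort, set all sampling errors to zero. By the choice of $b$, we have $\E\sum_t\|\epsilon_t\|^2\le\Xi/100$, and each exchange is noisy with probability at most $1/100$. Markov's inequality shows that, with probability at least $1-\frac1{30}-\frac1{50}>0.9$,
\[
\sum_{t<M}\theta_t\le\Xi\qquad\text{and at most $M/2$ exchanges are noisy.}
\]
The rest of the argument is deterministic on this event.

\emph{Step IV: the run does not abort.} We show by induction that
\[
\psi(x_t)\le2\Delta+\sum_{s<t}\theta_s\le3\Delta,\qquad\|v_t\|\le9G.
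\]
These bounds rule out an abort at time $t$, and a skip preserves them. If exchange $t$ is not skipped, \eqref{eq:desc1} gives the first bound at time $t+1$. Since $\psi\ge0$, it also gives $\|x_{t+1}-x_t\|\le1.5G$. The second bound then follows from $\|\hat g_t\|\le6G$ and
\[
v_{t+1}=\tfrac12v_t-\tfrac12\hat g_t+x_t-x_{t+1}.
\]
Moreover, $\frac1n\sum_i\|\nabla f_i(x_t)\|^2\le2Lf(x_t)\le1.2G^2$. An exchange that is not noisy therefore has $\frac1n\sum_is_i\le G+2(\sqrt{1.2}+1)G<6G$. So at least $M/2$ exchanges are not skipped.

\emph{Step V: accuracy.} For Theorem~\ref{thm:ncvx}, sum \eqref{eq:desc2} over the exchanges that are not skipped. Since $\cL\ge0$, Lemma~\ref{lem:W} gives
\[
\sum_t\|\Fnat(x_t)\|^2\le8(47+22)\Delta=552\Delta.
\]
The average over these exchanges is at most $1104\Delta/M\le\eps^2/5$. By Markov's inequality, the output is $\eps$-stationary with overall probability at least $0.9\cdot0.8>2/3$.

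For Theorem~\ref{thm:PL}, Lemma~\ref{lem:W} gives $\cL\le39\kappa W$. Each exchange that is not skipped thus satisfies $\cL(z_{t+1})\le(1-\frac1{156\kappa})\cL(z_t)+22\theta_t$. Hence
\[
19(\psi(x_M)-\psi^*)\le47\Delta e^{-M/(312\kappa)}+11\eps\le19\eps.
\]

\emph{Step VI: cost.} By Lemma~\ref{lem:code}, a codeword needs at most $2\beta\Ent(4R,\Xi/(MR))+1$ bits. The scale and the flags need $\cO(\log\log(6n))$ bits. The entropy is nondecreasing in its first argument and nonincreasing in its second, so messages have $\cO(h)$ bits in both theorems. The run takes $\cO(M(1+h/B+b/Q))$ rounds. In the original units, $b=\cO(1+\gamma\sigma^2M/(n\Xi)+\sigma^2/G^2)$. Substituting $M$ and $\Xi$ completes both proofs. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Here $\gamma=1/(5L)$. Put $R=G/3$, and assume $\Ent(R,10\eps)>0$, since otherwise there is nothing to prove. Take a ball attaining the maximum in Definition~\ref{def:H}. In its intersection with $\cX(R)$, choose a maximal set $Y$ whose pairwise distances exceed $10\gamma\eps$. Maximality gives $\log_2|Y|\ge\Ent(R,10\eps)$. Fix $z_0\in Y$.

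For $y\in Y$, choose $w\in\partial\varphi(y)$ with $\|w\|\le R$, and give every client the loss $\frac L2\|x-y-w/L\|^2$. This instance satisfies Assumption~\ref{as:smooth}, because
\[
\psi(z_0)\le\gamma R^2+\tfrac L2(7\gamma R)^2=5.9\gamma R^2\le\Delta.
\]
Its proximal gradient map fixes $y$ and is a $\frac45$-contraction. Every $\eps$-stationary point is therefore within $5\gamma\eps$ of $y$, and no point solves two of these instances.

For a fixed random seed, a server that receives $s$ bits has at most $2^s$ possible outputs. Averaging over the seed and over $y$ gives $2^s\ge\frac23|Y|$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Step I: parameters.} Choose
\[
r=\min\big\{p_0p_2,\lfloor c_1L\Delta/\lambda^2\rfloor\big\},\qquad N=\lfloor c_2L\Delta/(\eps^2\iota)\rfloor,
\]
with $c_1$ small and $c_2$ much smaller. If the constant $C$ in the theorem is large enough, then $N\ge2$ and $c_1k/2\le k_0\le k$. Since $L\Delta/\eps^2\le k$,
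\begin{equation}\label{eq:dim}
k_0\ge\frac{c_1}{2c_2}N\iota.
\end{equation}

Let $s=\eps/\eps_0$. Build the instance $\tilde\psi$ of Section~\ref{sec:hard} with weight $\lambda/s$ and noise level $\sigma/s$. Rescale it, and each of its components, by
\[
\psi(x)=\frac{s^2L_0}{L}\,\tilde\psi\Big(\frac{Lx}{sL_0}\Big).
\]
The result has smoothness $L$, weight $\lambda$ and noise level $\sigma$. Its $\eps$-stationary points correspond to the $\eps_0$-stationary points of $\tilde\psi$. By Lemma~\ref{lem:hard},
\[
\psi(0)\le C(r\lambda^2+\eps^2N\iota)/L\le\Delta
\]
for small $c_1,c_2$. It therefore suffices to argue on $\tilde\psi$. We may assume $T\le N(1+k+\sigma^2/\eps^2)$, since otherwise the claim holds.

\emph{Step II: two simulations.} Order the queries by round, and within each round in a fixed way that respects each client's own order. We run the protocol against two simulated oracles. Each keeps a counter $J$ and stops if $J$ reaches $N$.
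\begin{itemize}
\item \emph{Simulation 1} starts with $J=0$. At each query, it increases $J$ by one if $\xi=1$. It then answers with $\Or_J$.
\item \emph{Simulation 2} starts with $J=1$. A client of class $J$ is answered with $\Or_J$. A client of class $J+1$ is answered with $\Or_{J-1}$, unless its query is $J$-aligned. In that case it is answered with $\Or_{J+1}$, and $J$ increases by one.
\end{itemize}

Treat the output as one more query, and condition on the protocol's seed and on the coins $\xi$. In either simulation, the event that a given query is issued at counter value $J$ is determined by $u_1,\dots,u_J$. On that event, so is the query. Given these vectors, each later $u_l$ is uniform on the unit sphere of a subspace of dimension at least $k_0/2$.

By \eqref{eq:cap}, the probability that some query violates the hypothesis of Lemma~\ref{lem:local} is thus at most
\[
2N(nQT+1)\exp\big(-k_0/(256\bar R^2)\big)\le0.01.
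\]
The last inequality follows from \eqref{eq:dim}, because the prefactor is $e^{\cO(\iota)}$. The same union bound covers an output with $\|y\|\le2\bar R$ and $|y_N|>1/4$.

Outside this event, Lemma~\ref{lem:local} shows that the simulation reproduces the true run. If in addition the counter stays below $N$, then on the event of Lemma~\ref{lem:hard} the output is not $\eps_0$-stationary. The protocol succeeds with probability at least $2/3$ for every choice of $u_1,\dots,u_N$. So in both simulations the counter must reach $N$ with probability at least $2/3-0.02>1/2$.

\emph{Step III: the noise term.} In Simulation~1, the final counter has mean at most $nQT\vartheta$. Markov's inequality gives
\begin{equation}\label{eq:noiseT}
T\ge\frac{N}{2nQ\vartheta}\ge cN\frac{\sigma^2}{nQ\eps^2}.
\end{equation}

\emph{Step IV: the bandwidth term.} In Simulation~2, let $\tau_J$ be the round in which the counter becomes $J$, with $\tau_1=1$. Put $w=\lfloor k_0/(800\Lambda^2B)\rfloor$.

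Fix $J<N$, and condition also on $u_1,\dots,u_{J-1}$. This determines the whole run up to the query that raises the counter to $J$. The answer to that query goes to a client of class $J$. While the counter equals $J$, clients of class $J+1$ are answered by $\Or_{J-1}$, which is now fixed.

The queries of such a client in rounds $\tau_J,\dots,\tau_J+w$, up to the next increase of the counter, therefore depend only on the at most $wB$ bits that it receives in between. All these queries lie in a list of at most $nQ(w+1)2^{wB}$ points that does not depend on $u_J$. This holds however long the uplink messages are.

By \eqref{eq:cap}, each point in the list is $J$-aligned with probability at most $\exp(-k_0/(400\Lambda^2))$. So the probability that $\tau_{J+1}\le\tau_J+w$ for some $J$ is at most
\[
NnQ(k_0+1)\exp\big(-k_0/(800\Lambda^2)\big)\le0.01,
\]
again by \eqref{eq:dim}. Since the counter reaches $N$ with probability above $1/2$,
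\begin{equation}\label{eq:bandT}
T\ge(N-1)(w+1)\ge cN(1+k/B).
\end{equation}
Averaging \eqref{eq:noiseT} and \eqref{eq:bandT} and substituting $N$ proves the theorem. \qed

\end{document}
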